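\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{paralist,booktabs,xspace,fullpage}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\NP}{\textnormal{\textsf{NP}}\xspace}
\newcommand{\XP}{\textnormal{\textsf{XP}}\xspace}
\newcommand{\FPT}{\textnormal{\textsf{FPT}}\xspace}
\newcommand{\Wone}{\textnormal{\textsf{W[1]}}\xspace}
\newcommand{\DTGW}{\textnormal{\textsc{DTGW}}}
\DeclareMathOperator{\dtgw}{dtgw}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\prv}{prev}
\DeclareMathOperator{\pin}{in}
\DeclareMathOperator{\pout}{out}
\DeclareMathOperator{\con}{con}

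\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\title{Comparing Similar Temporal Graphs:\\ A Dichotomy at the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic temporal graph warping distance (dtgw) compares two temporal graphs by optimizing over a vertex mapping and a time warping simultaneously.
Deciding whether it is at most~$c$ is known to be \NP-hard, and to take polynomial time for each constant~$c$ if every mismatch costs at least one.
We ask for which mismatch costs the degree of this polynomial can be made independent of~$c$, and we give a complete answer for graphs with equally many vertices.
If the costs satisfy the triangle inequality, then the problem is solvable in $2^{\mathrm{poly}(c)}\cdot N^{\bigO(1)}$ time, where $N$ is the input size.
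If a single triple violates the triangle inequality, then it is \Wone-hard with respect to~$c$, and the Exponential Time Hypothesis excludes $f(c)\cdot N^{o(c/\log c)}$ time.
In particular, comparing vertex degrees by absolute differences is fixed-parameter tractable, whereas comparing them by squared differences is \Wone-hard already for layers of maximum degree two.
\end{abstract}

\section{Introduction}

Two recordings of the same evolving network may differ in the names of the vertices, in their speed, and by some noise.
The \emph{dynamic temporal graph warping} distance (dtgw) of Froese, Jain, Niedermeier, and Renken~\cite{FJNR20} disregards the first two differences and measures the third.
Each vertex carries a signature in each layer, for example its degree.
One chooses a single vertex mapping for all times together with a warping path, and one pays $d(x,y)$ whenever these align a signature~$x$ with a signature~$y$.

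Computing this distance is \NP-hard.
When looking for near-duplicates, however, only small distances matter.
Froese et al.\ showed that distance zero can be recognized in polynomial time.
They also observed that, if mismatches have a minimum cost, then distance at most~$c$ can be recognized by guessing where the warping path incurs costs.
The exponent of the resulting running time grows with~$c$.

Is this growth necessary, and does the answer depend on how mismatches are priced?
One might expect the prices to be irrelevant.
They do not matter for distance zero, the guessing argument works for all of them, and so do the standard algorithms for finding only the vertex mapping or only the warping path.
We show that the prices decide the question, and that the dividing line is exactly the triangle inequality.

\paragraph*{Related Work.}
The closest work is that of Froese et al.~\cite{FJNR20}, who take $d$ to be a metric.
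Their \XP algorithm (Corollary~5.2 there) is, to our knowledge, the best previous upper bound for the parameter~$c$.
They also exclude $2^{o(c)}\cdot N^{\bigO(1)}$ time under the Exponential Time Hypothesis (Corollary~4.2) and show \NP-hardness for constant~$c$ if mismatches can be arbitrarily cheap (Corollary~4.3).

For time series, where there is no vertex mapping, Kuszmaul~\cite{Kus19} computes dynamic time warping distances up to~$c$ in $\bigO(cN)$ time.
We use his observation that a cheap warping path stays near the diagonal when time is counted in runs of equal symbols.
Boneh, Golan, and Kociumaka~\cite{BGK26} proved a nearly matching conditional lower bound and identified periodic stretches with varying run lengths as the obstacle.
The customary cost for time series is the squared difference, and Herrmann, Tan, and Webb~\cite{HTW23} study the family $|x-y|^\gamma$ empirically.
Comparing strings up to a renaming of the letters is known as parameterized matching~\cite{Bak96}, and its longest common subsequence variant is \NP-hard~\cite{KKL09}.
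The links in Section~\ref{sec:ulc} are modeled on Baker's encoding of a letter by its previous occurrence~\cite{Bak96}.

Our algorithm calls two results on graph cuts: the algorithm for \textsc{Unique Label Cover} by Chitnis et al.~\cite{CCHPP16} and the unbreakable tree decompositions by Cygan et al.~\cite{CKLPPSW21}.
Dynamic programming over such decompositions originates in work on \textsc{Minimum Bisection}~\cite{CLPPS19}.

\paragraph*{Our Contributions.}
We classify all cost functions~$d$ with $d(x,x)=0$ and $d(x,y)\ge 1$ for $x\neq y$.
Under the triangle inequality, we give a deterministic algorithm running in $2^{\bigO(c^7\log c)}\cdot N^{\bigO(1)}$ time (Theorem~\ref{thm:fpt}).
It needs no bound on the number of vertices, the lifetimes, or the number of different signatures, and $d$ need not be symmetric.
For every other cost function, we prove \Wone-hardness and show that the guessing approach is optimal up to a logarithmic factor in the exponent, assuming the Exponential Time Hypothesis (Theorem~\ref{thm:hard}).
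For vertex degrees and the costs~$|x-y|^\gamma$, the complexity thus changes exactly at $\gamma=1$ (Corollary~\ref{cor:powers}).

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation and states the results we use.
Section~\ref{sec:problem} defines the problem and collects two observations.
The hardness result is proved in Section~\ref{sec:hardness} and the algorithm is developed in Section~\ref{sec:algorithms}.
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[m]\coloneqq\{1,\ldots,m\}$ and denote the input size by~$N$.

\paragraph*{Temporal Graphs.}
A \emph{temporal graph} $\Gg$ of \emph{lifetime}~$T$ is a sequence $G_1,\ldots,G_T$ of graphs, called \emph{layers}, on a common vertex set.
Each vertex~$u$ has a \emph{signature} $u[i]\in\Sigma$ in layer~$i$.
As in~\cite{FJNR20}, signatures are precomputed, so we treat them as part of the input.

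\paragraph*{Cost Functions.}
A \emph{cost function} on~$\Sigma$ is a map $d\colon\Sigma\times\Sigma\to\Q$ with $d(x,x)=0$ and $d(x,y)\ge1$ for all $x\ne y$.
Every metric with a positive minimum distance has this form after scaling.
The \emph{triangle inequality} states that $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z\in\Sigma$.
Summing over coordinates yields a cost function on words of a fixed length and preserves the triangle inequality.

\paragraph*{Dynamic Time Warping.}
A \emph{warping path} for lifetimes $T$ and~$U$ is a sequence of \emph{cells} $(i,j)$ leading from $(1,1)$ to $(T,U)$ in which each \emph{step} adds $(1,0)$, $(0,1)$, or $(1,1)$.
The cell $(i,j)$ \emph{warps} layer~$i$ of the first graph to layer~$j$ of the second.

\paragraph*{Parameterized Complexity.}
A problem is \emph{fixed-parameter tractable} (in \FPT) with respect to~$k$ if it can be solved in $f(k)\cdot N^{\bigO(1)}$ time for a computable function~$f$.
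A \Wone-hard problem is not in \FPT unless $\FPT=\Wone$.
In \textsc{Partitioned Subgraph Isomorphism}, we are given a graph~$P$ with $k$~edges and no isolated vertices, and a graph~$Q$ whose vertex set is partitioned into sets $Q_a$, $a\in V(P)$.
The task is to choose $v_a\in Q_a$ for every~$a$ such that $v_av_b\in E(Q)$ for all $ab\in E(P)$.
This problem generalizes \textsc{Multicolored Clique} and is therefore \Wone-hard with respect to~$k$.
Marx~\cite{Mar10} proved that it has no $f(k)\cdot N^{o(k/\log k)}$-time algorithm unless the Exponential Time Hypothesis (ETH) fails.

\paragraph*{\textsc{Unique Label Cover}.}
A \emph{constraint graph} is a multigraph in which every node has a nonempty set of at most~$s$ \emph{labels} and every edge has a set of \emph{allowed} label pairs forming a partial bijection between the label sets of its ends.
A \emph{labeling} picks one label per node, and it \emph{violates} the edges whose pair is not allowed.
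Chitnis et al.~\cite[Theorem~1.2 and Section~2]{CCHPP16} consider the case that all nodes have the same label set and all edges carry permutations.
They decide in $2^{\bigO(k^2\log s)}\cdot N^{\bigO(1)}$ time whether some labeling violates at most $k$~edges.
The following consequence suffices for us.

\begin{lemma}\label{lem:ulc}
Let $s\ge2$. If a constraint graph has a labeling violating at most $k$~edges, then a labeling violating at most $3k$~edges can be found in $2^{\bigO(k^2\log s)}\cdot N^{\bigO(1)}$ time.
\end{lemma}

\begin{proof}
Embed each label set into a common alphabet of size $s+2$.
Delete the edges without allowed pairs, of which there are at most~$k$.
Subdivide every other edge by a node whose label set is the domain of the partial bijection.
Put the identity on the first half and a permutation extending the partial bijection on the second half.
Now some labeling violates at most $2k$~edges, and every such labeling violates at most $3k$ original edges.

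To enforce the label set of a node under the budget~$2k$, attach $2k+1$ triangles to it.
Each carries two identities and one permutation whose fixed points are exactly the labels of the node.
Then the cited algorithm applies.
A labeling is found by shrinking the label sets to singletons, one node at a time, while keeping the answer positive.
\end{proof}

\paragraph*{Unbreakable Tree Decompositions.}
We use the following edge-cut form of a theorem by Cygan et al.

\begin{theorem}[{\cite[Theorem~1.2]{CKLPPSW21}}]\label{thm:decomp}
Given a graph and an integer~$q$, one can compute in $2^{\bigO(q\log q)}\cdot N^{\bigO(1)}$ time a tree decomposition with the following properties.
\begin{compactenum}[i)]
\item Adjacent bags share at most $q$ nodes.
\item If at most $q$ edges leave a node set~$Z$, then every bag has at most $q$~nodes inside~$Z$ or at most $q$~nodes outside~$Z$.
\end{compactenum}
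\end{theorem}

\section{Dynamic Temporal Graph Warping with General Costs}\label{sec:problem}

Fix a polynomial-time computable cost function~$d$.
Let $\Gg$ and $\Hh$ be temporal graphs with lifetimes $T$ and~$U$ and with vertex sets $V$ and~$W$ of size~$n$.
A \emph{vertex mapping} is a bijection $M\subseteq V\times W$, and the two vertices of a pair in~$M$ are \emph{partners}.
For a warping path~$p$, let
\[
\cost(p,M)\coloneqq\sum_{(i,j)\in p}\;\sum_{(u,v)\in M}d(u[i],v[j]),
\qquad
\dtgw(\Gg,\Hh)\coloneqq\min_{p,M}\cost(p,M).
\]

\begin{center}
\begin{minipage}{0.95\textwidth}
\textsc{Dynamic Temporal Graph Warping} for $d$ \ ($\DTGW(d)$)\\[2pt]
\begin{tabular}{@{}ll}
\textbf{Input:} & Temporal graphs $\Gg$ and $\Hh$ with equally many vertices, and $c\in\Q$.\\
\textbf{Question:} & Are there $p$ and $M$ with $\cost(p,M)\le c$?
\end{tabular}
\end{minipage}
\end{center}

Froese et al.\ also allow $|V|\ne|W|$ and charge for unmapped vertices.
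Our algorithm covers two natural ways of doing so.
If an unmapped vertex pays its distance to a blank signature, then one pads the smaller graph with blank vertices.
If it pays at least one per cell, then yes-instances with $|V|\neq|W|$ have $T,U\le c$, and one can try all warping paths.

Given $p$ and $M$, a cell of~$p$ or a pair of~$M$ is \emph{dirty} if it contributes to $\cost(p,M)$, and \emph{clean} otherwise.
If $\cost(p,M)\le c$, then at most $c$ terms of the double sum are nonzero, so there are at most $c$ dirty cells and at most $c$ dirty pairs.
A \emph{run} of a temporal graph is a maximal interval of layers on which the signature of every vertex is constant.

\begin{observation}\label{obs:runs}
Let $c\in\NN$. Shortening every run with more than $c+1$ layers to $c+1$ layers changes neither whether $\dtgw(\Gg,\Hh)\le c$ holds nor, in that case, the distance.
\end{observation}

\begin{proof}
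Merging two consecutive layers of a run never increases the cost of a warping path.
Conversely, at cost at most~$c$, a run with $c+1$ layers has a layer that occurs in clean cells only.
This layer can be repeated for free.
\end{proof}

For a fixed warping path, finding the best vertex mapping is an instance of the following \emph{word matching} problem.
We are given two multisets $X$ and~$Y$ of $n$~words each, over a common set~$E$ of coordinates, and each coordinate has its own cost function.
For $E'\subseteq E$, let $\opt(E')$ be the minimum cost of a bijection from $X$ to~$Y$ when only the coordinates in~$E'$ are counted.
By \emph{cancelling} we mean removing a word of~$X$ together with an equal word of~$Y$, as long as this is possible.
The next observation is the only place where the triangle inequality is applied directly.

\begin{observation}\label{obs:cancel}
Suppose that all coordinates satisfy the triangle inequality.
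Then, for every $E'\subseteq E$, some bijection attaining $\opt(E')$ contains all cancelled pairs.
If $\opt(E)\le c$, then at most $c$~words remain on each side after cancelling.
\end{observation}

\begin{proof}
Let $x\in X$ and $y\in Y$ be equal words, and suppose that a bijection contains $(x,y')$ and $(x',y)$.
By the triangle inequality, replacing these pairs by $(x,y)$ and $(x',y')$ does not increase the cost.
Now remove $x$ and $y$ and repeat.
After cancelling, every remaining pair costs at least one on~$E$.
\end{proof}

\section{Computational Hardness}\label{sec:hardness}

Without the triangle inequality, a vertex mapping can profit from a detour through vertices that have perfect partners.
We use such detours to select edges of a graph, and we use the warping path to make the selections consistent.

\begin{theorem}\label{thm:hard}
Let $d$ be a cost function with $d(x,z)>d(x,y)+d(y,z)$ for some $x,y,z\in\Sigma$.
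Then $\DTGW(d)$ is \Wone-hard with respect to~$c$, and it has no $f(c)\cdot N^{o(c/\log c)}$-time algorithm unless the ETH fails.
If $x,y,z$ are nonnegative integers, then this also holds when the signatures are the vertex degrees and all degrees lie in $\{x,y,z\}$.
\end{theorem}

\begin{proof}
The signatures $x,y,z$ are pairwise distinct. Let
\[
\alpha\coloneqq d(x,y)+d(y,z),\qquad \tau\coloneqq d(x,y)+d(y,x),\qquad \varepsilon\coloneqq\min\{1,\,d(x,z)-\alpha\},
\]
and fix an integer $\lambda>4\tau/\varepsilon$.
Consider a sequence over $\{x,y,z\}$ that starts with~$x$ and ends with~$z$, and sum~$d$ over its consecutive entries.
The sum is~$\alpha$ if the sequence has the form $x^+y^+z^+$, and at least $\alpha+\varepsilon$ otherwise.

Let $(P,Q)$ be an instance of \textsc{Partitioned Subgraph Isomorphism} with $k=|E(P)|$, and orient the edges of~$P$ arbitrarily.
We set $c\coloneqq k(5\lambda\alpha+4\tau)$.
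For each $e=ab\in E(P)$, we create the following vertices, where $v$ ranges over~$Q_a$ and $w$ over~$Q_b$, and where $\con(e,vw)$ exists only if $vw\in E(Q)$.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
vertex & $\pin(e,v)$ & $\pout(e,v)$ & $\con(e,vw)$ & $\pin(e,w)$ & $\pout(e,w)$ & $t_e$\\
\midrule
$e$-level & 1 & 2 & 3 & 4 & 5 & 6\\
\bottomrule
\end{tabular}
\end{center}
We further create $k$ \emph{sources} and $\lfloor c\rfloor+1$ \emph{dummies}.
All vertices not created for~$e$ have $e$-level~0.
The sources belong only to~$\Gg$, and the \emph{sinks}~$t_e$ belong only to~$\Hh$.
Every other vertex belongs to both graphs and has the same signatures in both.

The layers are grouped into blocks.
Between any two consecutive blocks there is a \emph{separator}, which is a layer where all signatures are~$z$.
Within the blocks, all signatures not specified below are~$x$.
\begin{compactitem}
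\item For each $e\in E(P)$ and $\ell\in[5]$, there are $\lambda$ \emph{level blocks} of one layer each.
Here, vertices of $e$-level~$\ell$ have signature~$y$, and vertices of larger $e$-level have signature~$z$.
\item For each $v\in V(Q)$, there is a \emph{name block} of one layer.
Here, all vertices $\pin(\cdot,v)$ and $\pout(\cdot,v)$ have signature~$y$, and so do all $\con$-vertices whose edge of~$Q$ contains~$v$.
\item For each $v\in V(Q)$, there is a \emph{switch block} of four layers.
The vertices $\pin(\cdot,v)$ have signature~$y$ in its second layer, and the vertices $\pout(\cdot,v)$ have signature~$y$ in its third layer.
\end{compactitem}
The construction takes polynomial time and $c\in\Theta(k)$.
We show that $(P,Q)$ is a yes-instance if and only if $\dtgw(\Gg,\Hh)\le c$.

\medskip
``$\Rightarrow$'':
Let $(v_a)_{a\in V(P)}$ be a solution.
For each $e=ab$, take a source~$s_e$ of its own and form the sequence
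\[
s_e,\ \pin(e,v_a),\ \pout(e,v_a),\ \con(e,v_av_b),\ \pin(e,v_b),\ \pout(e,v_b),\ t_e.
\]
Map each of its first six vertices to its successor, and map all vertices outside these sequences to themselves.
The warping path is diagonal except in the switch blocks of the vertices~$v_a$, where it uses the cells $(1,1),(1,2),(2,3),(3,4),(4,4)$, numbered relative to the block.

Vertices mapped to themselves cost nothing, since they have signature~$x$ throughout these switch blocks.
The sequence for~$e$ costs $5\lambda\alpha$ in the level blocks of~$e$, and $\tau$ in each of the name blocks of $v_a$ and~$v_b$.
In each of their two switch blocks, it costs $d(x,y)$ at $(1,2)$ and $d(y,x)$ at $(3,4)$.
The total is~$c$.

\medskip
``$\Leftarrow$'':
Let $\cost(p,M)\le c$.
Because of the dummies, a cell joining a separator and a non-separator costs more than~$c$.
Hence $p$ warps every block of~$\Gg$ to the same block of~$\Hh$.
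Viewed as a set of arcs, $M$ consists of cycles and of $k$ paths from sources to sinks.
Let $\rho_e$ be the path ending in~$t_e$.

We claim that $\rho_e$ costs at least $5\lambda\alpha+4\tau$.
If its signatures in some level block of $e=ab$ do not have the form $x^+y^+z^+$, then it costs at least $5\lambda\alpha+\lambda\varepsilon$, which is strictly more.
Otherwise, it costs $5\lambda\alpha$ in these blocks, and its $e$-levels are nondecreasing and take all values $0,\ldots,6$.
So it contains $\pin(e,v)$ and $\pin(e,w)$ for some $v\in Q_a$ and $w\in Q_b$.
Consider one of the four name and switch blocks of $v$ and~$w$.
The path has an arc from a vertex without a~$y$ in this block to a vertex with a~$y$, and it has an arc of the opposite kind.
Every layer occurs in some cell, so these two arcs together cost at least~$\tau$ in the block.
This proves the claim.

By the choice of~$c$, every path is in the second case, and there are no costs besides those just counted.
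In particular, $\rho_e$ costs nothing in other name blocks and in the level blocks of other edges.
Hence, apart from its source and dummies, it is
\[
\pin(e,v),\ \pout(e,v),\ \con(e,vw),\ \pin(e,w),\ \pout(e,w),\ t_e.
\]
Thus $vw\in E(Q)$, and we say that $e$ \emph{selects} $v$ and~$w$.

Suppose that $e$ selects $v\in Q_a$, where $a$ is now either end of~$e$, and let $e'$ be another edge at~$a$.
The arc from $\pin(e,v)$ to $\pout(e,v)$ costs nothing in the switch block of~$v$, so $p$ uses the cell $(2,3)$ there.
If $\pin(e',v)$ were on a cycle of~$M$, then its outgoing arc would cost nothing.
The level and name blocks would force it to be mapped to itself, but then it would cost $d(y,x)$ at the cell $(2,3)$.
So $\pin(e',v)$ lies on a path, which must be~$\rho_{e'}$.
Therefore all edges at~$a$ select the same vertex of~$Q_a$, and the selected vertices form a solution.

\medskip
It remains to realize the signatures as degrees.
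Fix an even number $m>\max\{x,y,z\}$ and replace each vertex~$u$ by $m$~copies.
In layer~$i$, these copies induce a $u[i]$-regular graph and have no other neighbors.
A mapping between the copies corresponds to an $m$-regular bipartite multigraph on the original vertices, which decomposes into $m$ perfect matchings.
So, for every warping path, the optimal cost is multiplied by exactly~$m$, and we use the threshold~$mc$.
\end{proof}

\section{Algorithms}\label{sec:algorithms}

We now prove that all remaining cost functions are tractable.

\begin{theorem}\label{thm:fpt}
Let $d$ be a cost function satisfying the triangle inequality.
Given $\Gg$, $\Hh$, and an integer $c\ge2$, one can decide in $2^{\bigO(c^7\log c)}\cdot N^{\bigO(1)}$ time whether $\dtgw(\Gg,\Hh)\le c$, and compute the distance if so.
\end{theorem}

A cheap warping path changes its offset only a few times.
However, there may be many possible places for each change, these places may depend on each other, and moving one of them may alter the partners of many vertices.
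Our plan is as follows.
Section~\ref{sec:witness} shows that few parts of a warping path suffice to certify its cost, which allows us to repair a path that is wrong in few parts.
Sections~\ref{sec:normal} and~\ref{sec:ulc} relax the problem to \textsc{Unique Label Cover}.
On highly connected parts of the constraint graph, the relaxation provides such a nearly correct path.
Section~\ref{sec:regions} shows that only bounded information passes through small cuts, and Section~\ref{sec:dp} combines these facts in a dynamic program.

\subsection{Small Witnesses for Word Matching}\label{sec:witness}

The first case of the following proof uses the standard halving argument for isolating a word in a set of words (see, e.g.,~\cite{KLRS96}).

\begin{lemma}\label{lem:witness}
Given two multisets of $n$ words over coordinates~$E$, one can compute in polynomial time a \emph{witness} $E'\subseteq E$ of size $\bigO(c\log n+c^3)$ with the following property.
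For every choice of cost functions satisfying the triangle inequality,
\[
\opt(E')\le c\quad\Longrightarrow\quad\opt(E)=\opt(E').
\]
\end{lemma}

\begin{proof}
By Observation~\ref{obs:cancel}, we may cancel first.
Let $A$ be the set of distinct words that remain.
Each of them occurs on one side only.

Suppose that $|A|>2c$.
Pick a coordinate that is not constant on~$A$, keep only the words having the least frequent of the letters occurring there, and repeat on the kept words.
Each round at least halves the set.
After at most $\log_2(2n)$ rounds a single word is left, and the picked coordinates distinguish it from all other words of~$A$.
Remove this word from~$A$ and start again, until $2c+1$ words have been removed.
Let $E'$ contain all picked coordinates.
On~$E'$, each removed word differs from every other word of the original set~$A$, including those removed before it.
Thus every bijection has at least $c+1$ pairs that differ on~$E'$, and $\opt(E')>c$.

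Suppose that $|A|\le2c$.
For every two words of~$A$, put into~$E'$ all coordinates where they differ, or $c+1$ of these coordinates if there are more.
In a bijection of cost at most~$c$ on~$E'$, each pair differs in at most $c$ coordinates of~$E'$, and hence in none outside~$E'$.
So this bijection has the same cost on~$E$.
\end{proof}

It will be important that the witness is computed without knowing the cost functions.

\subsection{A Normal Form for Warping Paths}\label{sec:normal}

By Observation~\ref{obs:runs}, we assume that every run has at most $c+1$ layers.
Number the runs of~$\Gg$ by $1,\ldots,R$ and those of~$\Hh$ by $1,\ldots,S$.
\emph{Boundary}~$r$ lies between runs $r$ and $r+1$.
We include the outer boundaries $0,R$ of~$\Gg$ and $0,S$ of~$\Hh$, and we give each warping path a virtual first step from $(0,0)$ and a virtual last step to $(T+1,U+1)$.
Then every boundary is crossed by exactly one step.
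A boundary of~$\Gg$ and a boundary of~$\Hh$ are \emph{paired} if the same step crosses both.
Pairing is an increasing partial bijection, and the outer boundaries are always paired.

A vertex \emph{changes} at an inner boundary if its signatures in the two adjacent runs differ.
The \emph{size} of the boundary is the number of vertices changing there, which is at least one.
A change of a vertex is \emph{lonely} if its partner does not change in the same step.

\begin{lemma}\label{lem:basic}
Let $\cost(p,M)\le c$.
\begin{compactenum}[i)]
\item In both graphs together, there are at most $2c$ lonely changes and at most $2c$ unpaired boundaries.
\item If boundaries $r$ and~$s$ are paired, or if a cell of~$p$ joins runs $r$ and~$s$, then $|r-s|\le2c$.
\item For some $\theta\in\{0,\ldots,2c\}$, pairing is a bijection between the boundaries of size more than~$\theta$ in~$\Gg$ and those in~$\Hh$.
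\end{compactenum}
\end{lemma}

\begin{proof}
At a lonely change, the vertex disagrees with its partner in one of the two cells of the step.
There are at most $c$ disagreements, and each cell belongs to two steps.
Every change at an unpaired boundary is lonely.
This proves~i).
Part~ii) follows because only unpaired boundaries alter the difference between the run numbers.

For~iii), let $a$ and $b$ be the numbers of vertices of $V$ and~$W$ that change in a given step.
Exactly $|a-b|$ integers~$\theta$ satisfy $\min\{a,b\}\le\theta<\max\{a,b\}$.
By~i), the values $|a-b|$ sum to at most~$2c$ over all steps.
So some $\theta\in\{0,\ldots,2c\}$ satisfies $a>\theta\Leftrightarrow b>\theta$ for every step.
\end{proof}

The algorithm tries all values of~$\theta$; from now on we fix one.
A boundary is \emph{big} if it is an outer boundary or has size more than~$\theta$, and \emph{small} otherwise.
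Thus at most $2c$ vertices change at a small boundary.
The \emph{counterpart} of the $m$th big boundary of~$\Gg$ is the $m$th big boundary of~$\Hh$.
We discard~$\theta$ if the two graphs have different numbers of big boundaries.

The \emph{segment} of a warping path at run~$r$ of~$\Gg$ consists of its cells in this run, together with the \emph{entry step} across boundary $r-1$ and the \emph{exit step} across boundary~$r$.
For every $(r,s)\in[R]\times[S]$, fix a segment at~$r$ with the fewest cells among those whose entry and exit steps cross the boundaries $s-1$ and~$s$ of~$\Hh$.
We call it the \emph{standard segment} for $(r,s)$.
A segment at~$r$ is \emph{admissible} if
\begin{compactitem}
\item its cells use only runs $s$ of~$\Hh$ with $|r-s|\le2c$,
\item each of its steps that crosses a big boundary of~$\Gg$ also crosses the counterpart, and
\item it is standard in case its entry and exit steps cross consecutive boundaries of~$\Hh$.
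\end{compactitem}
An admissible segment is described by its entry and exit steps and by the first and last cell in each of at most $c+1$ layers of~$\Gg$.
Only $\bigO(c^2)$ layers of~$\Hh$ are available.
So each run has $2^{\bigO(c\log c)}$ admissible segments, each with $\bigO(c^2)$ cells.

A \emph{solution} is a pair $(p,M)$ of cost at most~$c$ in which all segments of~$p$ are admissible.
If $\dtgw(\Gg,\Hh)\le c$, then for some~$\theta$ there is a solution of cost $\dtgw(\Gg,\Hh)$.
Indeed, Lemma~\ref{lem:basic} gives the first two conditions.
In the situation of the third, all cells of the segment join the same two runs and have equal cost, so the standard segment is at least as good.

Each unpaired boundary accounts for at most two nonstandard segments.
Hence a solution has at most $4c$ of them, and they determine the path.
Trying all choices and solving an assignment problem for each takes $f(c)\cdot N^{\bigO(c)}$ time.
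This is the guessing argument of~\cite{FJNR20}.
It works for every cost function, so the exponent in Theorem~\ref{thm:hard} is tight up to the logarithmic factor.

\subsection{A Relaxation to Unique Label Cover}\label{sec:ulc}

The \emph{positions} of a vertex are the small boundaries at which it changes.
A \emph{link} of the vertex is a pair $(r,r')$ of consecutive positions, where $r<r'$.
For a boundary~$r$ of either graph, let $\nxt(r)$ be the set of all~$r'$ such that $(r,r')$ is a link of some vertex of this graph, and define $\prv(r)$ symmetrically.
Both sets have at most $2c$ elements.

The \emph{profile} of a vertex consists of its first signature and the list of its changes in temporal order.
For each change, the list records the new signature and either that the boundary is small or that it is the $m$th big one.
Vertices $u\in V$ and $v\in W$ are \emph{similar} if they have the same profile and their corresponding positions differ by at most~$2c$.
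In a solution, clean partners are similar and their corresponding positions are paired.

Consider the bipartite similarity graph on all vertices with at least one position.
Its connected components are called \emph{families}.
For a family~$\Phi$, let $r_\Phi$ and~$s_\Phi$ be the smallest positions occurring in $\Phi\cap V$ and $\Phi\cap W$, respectively, provided that these sets are nonempty.

We define a constraint graph~$\Gamma$.
Its nodes are the boundaries of~$\Gg$ and one node~$z_\Phi$ for each family~$\Phi$ meeting~$V$.
The labels of a small boundary~$r$ are $r-2c,\ldots,r+2c$.
The only label of a big boundary is its counterpart, and each~$z_\Phi$ has a single dummy label.
We call the big boundaries and the nodes~$z_\Phi$ \emph{fixed}.
There are four kinds of edges.
\begin{compactitem}
\item For each run~$r$, a \emph{run edge} joins $r-1$ and~$r$. It allows the label pairs $(s-1,s)$.
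\item For each $r$ and $r'\in\nxt(r)$, a \emph{link edge} joins $r$ and~$r'$.
It allows a label pair $(s,s')$ if this is a link in~$\Hh$, the rank of~$s'$ in $\nxt(s)$ equals that of~$r'$ in $\nxt(r)$, and the rank of~$s$ in $\prv(s')$ equals that of~$r$ in $\prv(r')$.
\item A \emph{family edge} joins each $z_\Phi$ to~$r_\Phi$. It is satisfied if and only if $s_\Phi$ exists and $r_\Phi$ has label~$s_\Phi$.
\item Any two fixed nodes are joined by a \emph{clique edge}, which is always satisfied.
\end{compactitem}
All these relations are partial bijections, and $\Gamma$ is connected.
Apart from clique edges, every node is incident to at most $2+4c+2c\le8c$ edges.

A solution $(p,M)$ defines a labeling~$\varphi_p$.
A paired boundary is labeled with the boundary it is paired with, and an unpaired boundary~$r$ is labeled with~$r$.
An edge is \emph{bad} for~$p$ if $\varphi_p$ violates it or if one of its ends is an unpaired boundary.

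\begin{lemma}\label{lem:bad}
For every solution, at most $k\coloneqq64c^2$ edges are bad.
\end{lemma}

\begin{proof}
A run edge is bad exactly if the segment at this run is nonstandard, so at most $4c$ run edges are bad.

At most $2c$ families contain a vertex of a dirty pair.
For any other family~$\Phi$, the mapping~$M$ is a bijection between $\Phi\cap V$ and $\Phi\cap W$, and the positions of partners are paired.
Since pairing is increasing, $r_\Phi$ is paired with~$s_\Phi$.
So at most $2c$ family edges are bad.

Call a link of a vertex \emph{broken} unless its two boundaries are paired with those of a link of the partner.
Small boundaries are paired only with small ones.
Thus, for a broken link, one of its two changes is lonely or the partner has a lonely change in between.
Each lonely change is responsible for at most three broken links, so the two graphs have at most $6c$ broken links in total.

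Mark a boundary of~$\Gg$ if it is unpaired, an end of a broken link, or paired with an end of a broken link.
At most $14c$ boundaries are marked.
If $r$ is unmarked, then pairing restricts to increasing bijections from $\nxt(r)$ to $\nxt(\varphi_p(r))$ and from $\prv(r)$ to $\prv(\varphi_p(r))$.
These preserve ranks, so no link edge between unmarked boundaries is bad.
Altogether, at most $4c+2c+14c\cdot4c\le64c^2$ edges are bad.
\end{proof}

\subsection{Regions and Their Interfaces}\label{sec:regions}

Apply Theorem~\ref{thm:decomp} to the simple graph underlying~$\Gamma$ with $q\coloneqq4k$, and write $\beta(t)$ for the bag at~$t$.
The fixed nodes form a clique, so some bag contains all of them.
We make this bag the root.

Consider the nodes of~$\Gamma$ that occur only in bags of the subtree at~$t$.
A \emph{region at~$t$} is a connected component~$C$ of the subgraph they induce.
The only region at the root is~$V(\Gamma)$, and all regions at other tree nodes are called \emph{proper}.
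Let $\partial C$ be the set of neighbors of~$C$ outside~$C$.
For a proper region, $\partial C$ lies in $\beta(t)$ and in the parent bag, so $|\partial C|\le q$.
The \emph{subregions} of~$C$ are the components of $\Gamma[C\setminus\beta(t)]$.
They are regions at children of~$t$, and their neighbors lie in $B(C)\coloneqq(C\cup\partial C)\cap\beta(t)$.

A proper region~$C$ contains no fixed node, so it is a set of small boundaries.
Each maximal interval $\{a+1,\ldots,b-1\}\subseteq C$ has $a,b\in\partial C$ and defines a \emph{stretch} consisting of the runs $a+1,\ldots,b$.
There are at most $q$ stretches, and together they contain the \emph{runs of~$C$}.
The first $c+1$ runs of a stretch (all its runs if there are fewer) are \emph{margin runs}, and the others are \emph{core runs}.
The root region has a single stretch containing all runs, all of which are core runs.

A \emph{fragment} on~$C$ consists of one admissible segment for each run of~$C$ such that the segments of consecutive runs agree on their common step.
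A solution path~$p$ restricts to a fragment~$p|_C$.
A fragment~$F$ \emph{fits}~$p$ if it enters and exits each stretch by the same steps as~$p$.
In this case, replacing $p|_C$ by~$F$ yields a warping path~$p[F]$ whose segments are all admissible.

The \emph{frame} of a fragment consists of the entry and exit steps of all stretches and the segments at all margin runs.
We only consider frames that are part of some warping path, which is a monotonicity check.
A frame is determined by at most $q(c+2)$ admissible segments, so a region has $2^{\bigO(c^4\log c)}$ frames.

Fix a frame.
The cells of a path that lie in core runs are its \emph{core cells}, and all others are its \emph{outer cells}.
The frame determines, in both graphs, the interval of layers used by the cells of each stretch.
It also determines which layers are used by outer cells, since these form subpaths with known end cells.
A vertex of $V\cup W$ is \emph{passive} if its signature is constant on each of the intervals in its graph, and \emph{active} otherwise.
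For the root region, we declare all vertices active.
Two active vertices of the same graph are in the same \emph{class} if they have equal signatures in all layers used by outer cells.

There may be many active vertices, but the link edges and family edges ensure that they fall into few classes.

\begin{lemma}\label{lem:classes}
If $(p,M)$ is a solution, then the frame of $p|_C$ has at most $K\coloneqq55c^2q$ classes.
\end{lemma}

\begin{proof}
The root region has two classes, so let $C$ be proper.
A vertex of~$V$ is active exactly if it has a position in~$C$.
Call a vertex of~$V$ \emph{exceptional} if it has a position within distance~$6c$ of a boundary in~$\partial C$.
There are at most $q(12c+1)\cdot2c\le26c^2q$ exceptional vertices.

Let $u\in V$ be active and not exceptional.
All positions of~$u$ lie in~$C$, since otherwise one of its links would have an end in~$\partial C$.
Let $u'\in V$ have a common neighbor with~$u$ in the similarity graph.
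Then $u'$ has the same profile as~$u$, and corresponding positions differ by at most~$4c$.
Hence corresponding positions lie in the same maximal interval $\{a+1,\ldots,b-1\}$ of~$C$, and both exceed $a+2c$, which places them after the margin runs of this stretch.
It follows that $u$ and~$u'$ have made equally many changes before any given layer outside the core runs.
As their profiles agree, so do their signatures in this layer.
Thus $u'$ is active, has all positions in~$C$, and is in the class of~$u$.

For each family~$\Phi$ meeting~$V$, fix a vertex $u_\Phi\in\Phi\cap V$ having position~$r_\Phi$.
Follow a path in the similarity graph from~$u$ to the vertex~$u_\Phi$ of its family, two edges at a time.
By the previous paragraph, either we reach an exceptional vertex in the class of~$u$, or $u_\Phi$ is in the class of~$u$ and $r_\Phi\in C$.
In the latter case, $z_\Phi\in\partial C$.
So $V$ has at most $26c^2q+q\le27c^2q$ classes.

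Clean partners are both active or both passive, and they show the same word along the outer cells.
Hence the class of an active vertex of~$W$ in a clean pair is determined by the class of its partner.
So $W$ has at most $27c^2q+c$ classes.
\end{proof}

An \emph{interface} of~$C$ consists of the following data.
\begin{compactitem}
\item A frame with at most $K$ classes.
\item At most $c$ \emph{proxies}, each assigned to the side of $\Gg$ or of~$\Hh$.
A proxy has one constant signature for each stretch containing core runs.
This signature is chosen among those that active vertices have in the cells of margin runs.
Active vertices and proxies are called \emph{items}, and both sides must have equally many items.
\item A coloring $\chi$ of the items with colors from $[K+c]$ that is constant on each class.
\end{compactitem}
The class of a vertex determines its signatures in the cells of margin runs, so only $c^{\bigO(1)}$ signatures are available for proxies.
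As $K\in\bigO(c^4)$, a region has $2^{\bigO(c^4\log c)}$ interfaces.

Given an interface and a fragment~$F$ with its frame, each item has a \emph{core word}, which is the sequence of its signatures along the core cells of~$F$.
For a bijection~$\mu$ between the items of the two sides, let $\core(F,\mu)$ be the total cost between the matched core words.
Given also a cost function~$\omega$ on the used colors, let
\begin{equation}\label{eq:g}
g(F)\coloneqq\min_\mu\Big(\core(F,\mu)+\sum_{(u,v)\in\mu}\omega\big(\chi(u),\chi(v)\big)\Big).
\end{equation}

\begin{lemma}\label{lem:exchange}
Let $(p,M)$ be a solution and $C$ a region.
There are an interface with the frame of~$p|_C$ and a cost function~$\omega$ satisfying the triangle inequality such that
\begin{compactenum}[i)]
\item $g(p|_C)\le c$, and
\item for every fragment~$F$ with this frame and $g(F)\le g(p|_C)$, some vertex mapping~$M'$ satisfies $\cost(p[F],M')\le\cost(p,M)$.
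\end{compactenum}
\end{lemma}

\begin{proof}
For the root region, use no proxies and a single color.
Let $C$ be proper.
A stretch with core runs has $c+1$ margin runs, so one of the cells in its margin runs is clean.
In this cell, every vertex agrees with its partner.

Let $M_0\subseteq M$ consist of the pairs of two passive vertices.
On each stretch with core runs, such vertices are constant and agree in one cell.
Thus $M_0$ costs nothing on the core cells of any fragment with the given frame.
A pair with exactly one passive vertex is dirty, so there are at most $c$ such pairs.
We take their passive vertices as proxies.
Their signatures are permitted, because in the clean cells above they equal those of their active partners.
Now the items are exactly the vertices not covered by~$M_0$.

Give two items the same color if and only if they show the same word along the outer cells of~$p$.
By Lemma~\ref{lem:classes}, this defines an interface.
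Let $\omega$ be the cost between these words.
For a fragment~$F$ with the given frame, $p[F]$ has the same outer cells as~$p$.
Hence, for every bijection~$\mu$ between the items,
\[
\cost(p[F],\mu\cup M_0)=\core(F,\mu)+\sum_{(u,v)\in\mu}\omega\big(\chi(u),\chi(v)\big)+c_0,
\]
where $c_0\ge0$ is the cost of~$M_0$ along~$p$.
Taking $F=p|_C$ and $\mu=M\setminus M_0$ gives $g(p|_C)+c_0\le\cost(p,M)$, and both claims follow.
\end{proof}

\subsection{Dynamic Programming}\label{sec:dp}

A list~$\Ll(C)$ of fragments on~$C$ is \emph{representative} if, for every solution $(p,M)$, it contains a fragment~$F$ that fits~$p$ and satisfies $\cost(p[F],M')\le\cost(p,M)$ for some~$M'$.
We compute representative lists of size $2^{\bigO(c^4\log c)}$ bottom-up.

Fix a region~$C$ and assume that the lists of its subregions are known.
The \emph{pieces} of~$C$ are its subregions and those runs of~$C$ that belong to no subregion.
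Different subregions are nonadjacent in~$\Gamma$, so the pieces partition the runs of~$C$.
A \emph{draft} assigns to each piece either admissible segments for all its runs or the value ``undefined''.
The \emph{options} for a single run are its admissible segments, and the options for a subregion are the fragments in its list.

\begin{lemma}\label{lem:start}
In $2^{\bigO(c^4\log c)}\cdot N^{\bigO(1)}$ time, one can compute $2^{\bigO(c^2\log c)}$ \emph{initial drafts} such that, for every solution $(p,M)$, one of them differs from~$p|_C$ on at most $h\coloneqq q(8c+1)$ pieces.
\end{lemma}

\begin{proof}
Choose $q+1$ nodes of~$B(C)$, or all nodes of~$B(C)$ if there are fewer.
For each of the at most $(4c+1)^{q+1}$ ways to label them, restrict their label sets accordingly and run the algorithm of Lemma~\ref{lem:ulc} on all of~$\Gamma$.
If it returns a labeling~$\psi$, then form a draft as follows.
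Run~$r$ receives the standard segment for $(r,\psi(r))$ if this segment exists and is admissible.
Otherwise, the piece containing~$r$ is undefined.

Let $(p,M)$ be a solution, and consider the trial that agrees with~$\varphi_p$.
By Lemma~\ref{lem:bad}, it returns a labeling~$\psi$ violating at most $3k$ edges.
Let $D$ be the set of edges that are violated by~$\psi$ or bad for~$p$, so that $|D|\le q$.
Let $Z$ be the set of nodes on which $\psi$ and~$\varphi_p$ agree.
Since all constraints are partial bijections, every edge leaving~$Z$ lies in~$D$.
The chosen nodes lie in~$Z$, and $B(C)$ is contained in a bag.
By Theorem~\ref{thm:decomp}~ii), we get $|B(C)\setminus Z|\le q$.

Associate with a single-run piece its run edge, and with a subregion all edges having an end in it.
These edge sets are pairwise disjoint and contain no clique edges.
Each of them is connected, contains the run edges of its piece, and touches~$B(C)$.
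At most $q$ of them meet~$D$, and at most $8cq$ of them touch $B(C)\setminus Z$.
For any other piece, the edge set touches~$Z$ and avoids~$D$, so all its nodes lie in~$Z$.
No run edge of this piece is bad.
Thus, at each of its runs~$r$, the path~$p$ uses the standard segment for $(r,\varphi_p(r))=(r,\psi(r))$, as the draft does.
\end{proof}

We now carry out the following two steps for every interface of~$C$.

\paragraph*{Searching for Candidates.}
From every initial draft, we grow a search tree of depth~$h$.
To \emph{branch} on a set of pieces means to create one child for each piece in the set and each of its options, in which this piece is reset to this option.
A draft is processed as follows, where branching is omitted at depth~$h$.
\begin{compactenum}[(1)]
\item Suppose that the draft is not a fragment with the frame of the interface.
Then some piece is undefined, or some piece contradicts the frame, or two consecutive segments disagree on their common step.
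Choose one such defect and branch on the at most two pieces involved.
\item Otherwise, record the draft~$F$ as a \emph{candidate}.
View each item as a word with one coordinate for its color and one coordinate per piece, whose letter is the part of the core word within this piece.
Compute a witness~$E'$ by Lemma~\ref{lem:witness} and branch on the pieces in~$E'$.
\end{compactenum}
Note that, for every~$\omega$, the value $g(F)$ in~\eqref{eq:g} is the optimum of the word matching instance in~(2).

\paragraph*{Pruning the Candidates.}
The \emph{tally} of a bijection~$\mu$ is the multiset of all pairs $(\chi(u),\chi(v))$ with $(u,v)\in\mu$ and $\chi(u)\ne\chi(v)$.
For every~$\omega$, the tally determines the sum in~\eqref{eq:g}.

For each candidate~$F$, cancel equal words in its word matching instance.
Discard~$F$ if more than $c$ items remain on each side.
Otherwise, enumerate the at most $c!$ bijections~$\mu$ containing all cancelled pairs.
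Among all pairs $(F,\mu)$ with $\core(F,\mu)\le c$ obtained for this interface, keep for each tally one that minimizes $\core(F,\mu)$, and put its fragment into~$\Ll(C)$.

\medskip
The tallies that occur have at most $c$ elements, so there are $2^{\bigO(c\log c)}$ of them per interface.
Hence $|\Ll(C)|\le2^{\bigO(c^4\log c)}$, and this bound does not depend on the sizes of the lists of the subregions.

\begin{lemma}\label{lem:correct}
The list $\Ll(C)$ is representative.
\end{lemma}

\begin{proof}
Let $(p,M)$ be a solution.
Apply the representative lists of the subregions one after another.
Each replacement yields a solution of no larger cost.
It changes neither the segments outside the subregion nor the entry and exit steps of the stretches of~$C$.
We may therefore assume that $F^*\coloneqq p|_C$ uses an option on every piece.
Take the interface and the function~$\omega$ that Lemma~\ref{lem:exchange} provides for this solution.

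We claim that the search for this interface finds a candidate~$F$ with $g(F)\le g(F^*)$.
By Lemma~\ref{lem:start}, some initial draft differs from~$F^*$ on at most $h$ pieces.
It thus suffices to show that every draft either is such a candidate or branches on a piece where it differs from~$F^*$, since then one child is closer to~$F^*$.
In case~(1), the pieces involved in the defect cannot all agree with~$F^*$.
In case~(2), suppose that the draft~$F$ agrees with~$F^*$ on all pieces in~$E'$.
Then the word matching instances of $F$ and~$F^*$ coincide on~$E'$, so $\opt(E')\le g(F^*)\le c$.
Lemma~\ref{lem:witness} gives $g(F)=\opt(E')\le g(F^*)$, which proves the claim.

Since $g(F)\le c$, Observation~\ref{obs:cancel} shows that the pruning step does not discard~$F$ and enumerates a bijection~$\mu$ attaining~$g(F)$.
It keeps a pair $(\tilde F,\tilde\mu)$ with the same tally and with $\core(\tilde F,\tilde\mu)\le\core(F,\mu)$.
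Hence $g(\tilde F)\le g(F)\le g(F^*)$.
The fragment $\tilde F\in\Ll(C)$ has the frame of~$F^*$, so Lemma~\ref{lem:exchange}~ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
For each~$\theta$, we build~$\Gamma$ and its tree decomposition and compute the lists of all regions bottom-up.
The fragments on the root region are warping paths.
For each path in its list, we determine the best vertex mapping of cost at most~$c$, if there is one, by Observation~\ref{obs:cancel}.
We output the smallest cost found and answer no if there is none.
Every cost found belongs to an actual warping path and vertex mapping.
If $\dtgw(\Gg,\Hh)\le c$, then for some~$\theta$ there is a solution of this cost, and by Lemma~\ref{lem:correct} the root list contains an optimal path.

There are polynomially many regions.
For each of them, we grow $2^{\bigO(c^4\log c)}$ search trees of depth $h\in\bigO(c^3)$, in which every draft has at most $2^{\bigO(c^4\log c)}\cdot\ln(2n)$ children.
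Since $(\ln 2n)^h\le h!\cdot2n$, each tree has size at most $2^{\bigO(c^7\log c)}\cdot n$.
Processing and pruning a draft takes $c!\cdot N^{\bigO(1)}$ time.
Together with Theorem~\ref{thm:decomp} and Lemma~\ref{lem:start}, this gives the claimed bound.
\end{proof}

Combining Theorems~\ref{thm:hard} and~\ref{thm:fpt} gives the dichotomy.

\begin{corollary}
For every cost function~$d$, the problem $\DTGW(d)$ parameterized by~$c$ is fixed-parameter tractable if $d$ satisfies the triangle inequality, and \Wone-hard otherwise.
\end{corollary}

\begin{corollary}\label{cor:powers}
Let the signatures be the vertex degrees, and let $d(x,y)=|x-y|^\gamma$ for a fixed rational $\gamma>0$.
Then $\DTGW(d)$ parameterized by~$c$ is fixed-parameter tractable if $\gamma\le1$.
If $\gamma>1$, then it is \Wone-hard even when all layers have maximum degree two.
\end{corollary}

\begin{proof}
For $\gamma\le1$, the triangle inequality holds.
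Irrational costs do no harm: the algorithm only needs to compare sums of at most~$c$ numbers of the form $m^\gamma\le c$ with $m\in\NN$, with each other and with the threshold, and these sums are algebraic numbers from a finite set depending only on~$c$.
For $\gamma>1$, use the reduction of Theorem~\ref{thm:hard} with $(x,y,z)=(0,1,2)$.
Here $\alpha=\tau=2$, so its threshold is an integer.
\end{proof}

The degree bound cannot be lowered unless $\FPT=\Wone$, since all these costs are metrics on~$\{0,1\}$.

\section{Conclusion}\label{sec:conclusion}

Whether small dtgw-distances can be computed in fixed-parameter time is decided by the triangle inequality of the underlying costs.
This gives a complexity-theoretic reason to prefer absolute to squared differences when comparing temporal graphs.

Our algorithm is a classification result and is not meant to be run as described.
The main open question is the right dependence on~$c$, which for metric costs on degrees lies between the ETH-based lower bound of~\cite{FJNR20} and our $2^{\bigO(c^7\log c)}$.
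Is $2^{\bigO(c\log c)}\cdot N^{\bigO(1)}$ time possible?
We also leave open the pattern matching variant, in which one graph has more vertices and the unmapped ones are free.
Finally, Lemma~\ref{lem:witness} is easy to implement and points to the places where a warping path must change in order to become cheap.
It may therefore help the alternating heuristic of~\cite{FJNR20} to leave local minima.

\begin{thebibliography}{99}

\bibitem{Bak96}
B.~S. Baker.
Parameterized pattern matching: Algorithms and applications.
\emph{Journal of Computer and System Sciences}, 52(1):28--42, 1996.

\bibitem{BGK26}
I.~Boneh, S.~Golan, and T.~Kociumaka.
Dynamic time warping in the low-distance regime.
arXiv:2609.40249, 2026.

\bibitem{CCHPP16}
R.~Chitnis, M.~Cygan, M.~Hajiaghayi, M.~Pilipczuk, and M.~Pilipczuk.
Designing FPT algorithms for cut problems using randomized contractions.
\emph{SIAM Journal on Computing}, 45(4):1171--1229, 2016. arXiv:1207.4079.

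\bibitem{CKLPPSW21}
M.~Cygan, P.~Komosa, D.~Lokshtanov, M.~Pilipczuk, M.~Pilipczuk, S.~Saurabh, and M.~Wahlstr\"om.
Randomized contractions meet lean decompositions.
\emph{ACM Transactions on Algorithms}, 17(1), 2021. arXiv:1810.06864.

\bibitem{CLPPS19}
M.~Cygan, D.~Lokshtanov, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
Minimum Bisection is fixed-parameter tractable.
\emph{SIAM Journal on Computing}, 48(2):417--450, 2019.

\bibitem{FJNR20}
V.~Froese, B.~Jain, R.~Niedermeier, and M.~Renken.
Comparing temporal graphs using dynamic time warping.
\emph{Social Network Analysis and Mining}, 10:50, 2020.
Statement numbers refer to arXiv:1810.06240.

\bibitem{HTW23}
M.~Herrmann, C.~W. Tan, and G.~I. Webb.
Parameterizing the cost function of dynamic time warping with application to time series classification.
arXiv:2301.10350, 2023.

\bibitem{KKL09}
O.~Keller, T.~Kopelowitz, and M.~Lewenstein.
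On the longest common parameterized subsequence.
\emph{Theoretical Computer Science}, 410(51):5347--5353, 2009.

\bibitem{KLRS96}
E.~Kushilevitz, N.~Linial, Y.~Rabinovich, and M.~Saks.
Witness sets for families of binary vectors.
\emph{Journal of Combinatorial Theory, Series A}, 73(2):376--380, 1996.

\bibitem{Kus19}
W.~Kuszmaul.
Dynamic time warping in strongly subquadratic time: Algorithms for the low-distance regime and approximate evaluation.
In \emph{Proceedings of ICALP}, 2019. arXiv:1904.09690.

\bibitem{Mar10}
D.~Marx.
Can you beat treewidth?
\emph{Theory of Computing}, 6:85--112, 2010.

\end{thebibliography}

\end{document}
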